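\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{condition}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bi}{\operatorname{Bi}}
\newcommand{\dw}{d_{\mathrm W}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}

\title{\bf A dichotomy for some leader election algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
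A leader is chosen by repeated elimination: a round that begins with $n$
players leaves a random number $Y_n$ of them. Janson, Lavault and Louchard
showed that the number $X_n$ of rounds, centred by $\log_{1/\al}n$, has a
periodic limit law if $Y_n$ is stochastically increasing, has mean increments
close to $\al\in(0,1)$, and is strongly concentrated at $\al n$. How much of
this is needed?

We assume only that the Wasserstein distance between $Y_n$ and $Y_{n+1}$ is at
most $\al+\de_n$, with $\de_n$ decreasing and $\sum\de_n/n<\infty$. This
follows from the first two of their hypotheses. We prove that either
$X_n-\log_{1/\al}n\to-\infty$ in probability, or a periodic limit law holds in
total variation. If also $\E Y_n\ge(\al-\de_n)n$ and the variance changes by a
bounded factor between $n$ and $2n$, the second case occurs exactly when
$\sum\Var(Y_n)/n^3<\infty$. A bound on the lower tail of $Y_n$ gives
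convergence in the Wasserstein distance and recovers the earlier theorem.

Stochastic monotonicity alone gives a similar dichotomy: either
$\max_k\P(X_n=k)\to0$, or $X_n$ is approximated in total variation by
$\ceil{Z+c_n}$, for some constants $c_n$ and one random variable $Z$ with a
bounded density.
\end{abstract}

\section{A general dichotomy theorem}\label{S1}

An elimination procedure is described by integer-valued random variables $Y_n$,
$n\ge1$, where $Y_n$ counts the survivors of a round with $n$ players. We always
assume that $1\le Y_n\le n$, and that $\P(Y_n=n)<1$ for $n\ge2$. The numbers
$N_0,N_1,\dots$ of players in successive rounds form a Markov chain, which moves
from $n$ to $i$ with probability $\P(Y_n=i)$. The duration of the election is
$X_n:=\min\{k:N_k=1\}$, where $N_0=n$. Note that $\E X_n<\infty$ and
$\P(X_n\le n)>0$.

Janson, Lavault and Louchard \cite[Theorem 1.3]{JLL} assume that, for some
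$\al\in(0,1)$, $\eps>0$ and $C$,
\begin{itemize}
\item[(J1)] $Y_n$ is stochastically increasing in $n$;
\item[(J2)] $\E Y_{n+1}-\E Y_n=\al+O(\log^{-1-\eps}n)$;
\item[(J3)] $\P(|Y_n-\al n|>Cn\log^{-1-\eps}n)=O(n^{-2-\eps})$.
\end{itemize}
Write $\ell(t):=\log_{1/\al}t$. Their conclusion is that $X_n$ is approximated
by $\ceil{Z+\ell(n)}$, for some $Z$ with a bounded density, both in the total
variation distance $\dtv$ and in the Wasserstein distance $\dw$. Further,
$\E X_n-\ell(n)$ is asymptotically a Lipschitz periodic function of $\ell(n)$.
Here $\dtv(X,Y)$ and $\dw(X,Y)$ are the minima of $\P(X\ne Y)$ and of $\E|X-Y|$
over all couplings, and
\[
\dw(X,Y)=\int_{-\infty}^\infty|\P(X\le x)-\P(Y\le x)|\,dx .
\]

The proof in \cite{JLL} compares $X_n-1$ with $X_{\floor{\al n}}$ and sums the
errors, so it depends on the concentration assumption (J3). We shall see that
the periodic limit does not. Our only hypothesis is the following.

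\begin{condition}\label{C}
There are $\al\in(0,1)$ and a decreasing sequence $\de_n>0$ with
$\sum_n\de_n/n<\infty$ such that
\[
\dw(Y_n,Y_{n+1})\le\al+\de_n,\qquad n\ge1 .
\]
\end{condition}

We have
\[
\dw(Y_n,Y_{n+1})=\E Y_{n+1}-\E Y_n
 +2\sum_i\bigl(\P(Y_{n+1}\le i)-\P(Y_n\le i)\bigr)^+ .
\]
Thus Condition~\ref{C} follows from (J1) and the upper bound in (J2), and it
tolerates errors of size $\de_n$ in (J1). It does not require $Y_n/n$ to
converge in probability.

Throughout, ``increasing'' and ``decreasing'' are meant in the weak sense, and
$c,C$ are positive constants that may change from line to line. We often use
that $\sum_j\de_{\ceil{\lambda^j}}<\infty$ for every $\lambda>1$, by Cauchy
condensation.

\begin{thm}\label{T1}
Under Condition~\ref{C}, exactly one of the following holds.
\begin{itemize}
\item[\rm(A)] $X_n-\ell(n)\to-\infty$ in probability.
\item[\rm(B)] There is a continuous function $F:\mathbb R\to[0,1]$, with
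$F(-\infty)=0$, $F(\infty)=1$ and $F(x)\le F(x+1)$, such that
\[
\dtv(X_n,Z_n)\to0 .
\]
Here $Z_t$, $t>0$, is an integer-valued random variable with
$\P(Z_t\le k)=F(k-\ell(t))$ for $k\in\mathbb Z$.
\end{itemize}
If {\rm(B)} and {\rm(J1)} hold, then $F$ is the distribution function of an
absolutely continuous random variable $Z$, and thus
$\dtv(X_n,\ceil{Z+\ell(n)})\to0$.
\end{thm}

So the periodic limit law holds as soon as $\P(X_n\ge\ell(n)-C)\not\to0$ for
some $C$. Explicit criteria are given in Section~\ref{S2}.

We first prove a version in which the states are measured on an arbitrary scale.
This freedom is used again for Theorem~\ref{Tmon}.

\begin{prop}\label{P}
Let $0<\al\le\beta<1$. Let $s(n)$ be increasing, with $s(1)=0<s(2)$ and
$s(n)\to\infty$. Let $g:(0,\infty)\to[\al,\beta]$ be decreasing, with
$\int_1^\infty(g(y)-\al)\,dy/y<\infty$. Suppose that
\begin{equation}\label{scale}
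\dw\bigl(s(Y_n),s(Y_{n+1})\bigr)\le\int_{s(n)}^{s(n+1)}g(y)\,dy,\qquad n\ge1 .
\end{equation}
Then exactly one of {\rm(A)} and {\rm(B)} holds, with $\ell(s(n))$ and
$Z_{s(n)}$ in place of $\ell(n)$ and $Z_n$.
\end{prop}

The idea is to rescale the chain by $1/\al$ in each round and to let its
starting time tend to $-\infty$. From some starting points the rescaled chain
stays put until the last rounds. From any other point, we show that it is carried
to one of the nearest points of this kind, with probabilities that can be
identified.

\begin{proof}
\emph{Step 1: coupling estimates.}
Let $\Phi(x):=\int_0^xg$, and let $\Phi^k$ be its $k$th iterate. The function
$\Phi$ is increasing and concave, and $\Phi(x)\le\beta x$. Since $g$ decreases,
\eqref{scale} and the triangle inequality give
\begin{equation}\label{one}
\dw\bigl(s(Y_m),s(Y_n)\bigr)\le\Phi(|s(m)-s(n)|),\qquad m,n\ge1 .
\end{equation}
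Take two copies $N,N'$ of the chain, couple them optimally at the start and in
each round, and use Jensen's inequality. This yields
\begin{equation}\label{many}
\dw\bigl(s(N_k),s(N'_k)\bigr)\le\Phi^k\bigl(\dw(s(N_0),s(N_0'))\bigr).
\end{equation}
In particular, the law of $s(N_k)$ is determined by that of $s(N_0)$.

The function $\omega(x):=\Phi(x)/x-\al$ is non-negative and decreasing, and
$\int_1^\infty\omega(x)\,dx/x<\infty$ by Fubini's theorem. Hence the numbers
$e_j:=(\omega(\al^{-j/2})+\al^{j/2})/\al$ are summable, and
$\kappa_j:=\prod_{i>j}(1+e_i)$ decreases to $1$. For all $x\ge0$ and $y>0$ we
have $\Phi(x)\le(\al+\omega(y))x+y$. Taking $y=\al^{-j/2}$ gives
\begin{equation}\label{step}
1+\al^{j-1}\Phi(\al^{-j}u)\le(1+e_j)(1+u),\qquad u\ge0,
\end{equation}
and by iteration
\begin{equation}\label{iter}
1+\al^j\Phi^{k-j}(\al^{-k}u)\le\kappa_j(1+u),\qquad 0\le j\le k .
\end{equation}

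For $t\ge0$ and $k\ge0$, let $n$ satisfy $s(n)\le t\al^{-k}<s(n+1)$. Start the
chain at a random $N_0\in\{n,n+1\}$ with $\E s(N_0)=t\al^{-k}$, and define, for
$0\le j\le k$,
\[
L_j^{k,t}:=N_{k-j},\qquad M_j^{k,t}:=\al^js(L_j^{k,t}),\qquad
h_k(t):=\P(L_0^{k,t}=1).
\]
Thus $M_j^{k,0}=0$ and $h_k(0)=1$. Since $s$ vanishes only at $1$,
\begin{equation}\label{hX}
\P(X_n\le k)=h_k(\al^ks(n)).
\end{equation}
The law of $s(N_0)$ increases stochastically with $t$, so its versions for $t$
and $u$ are at Wasserstein distance $\al^{-k}|t-u|$. By \eqref{many} and
\eqref{iter},
\begin{equation}\label{lip}
\dw(M_j^{k,t},M_j^{k,u})\le\kappa_j|t-u|+\kappa_j-1 .
\end{equation}

We also need a bound with no additive error. For integers $r,k\ge0$ we have
$\Phi^k(\al^{r-k})\le2\kappa_0\beta^r$. Indeed, if $r\le k$ then
$\Phi^{k-r}(\al^{r-k})\le2\kappa_0$ by \eqref{iter}, and each of the remaining
$r$ iterations gains a factor $\beta$. If $r>k$ then
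$\Phi^k(\al^{r-k})\le\beta^k\al^{r-k}\le\beta^r$. Now
$|h_k(t)-h_k(u)|\le\Phi^k(\al^{-k}|t-u|)/s(2)$ by \eqref{many}. Write
$\beta=\al^\theta$, where $0<\theta\le1$. If $0<|t-u|\le1$, choose $r$ with
$\al^{r+1}<|t-u|\le\al^r$; the other cases are trivial. We obtain, uniformly in
$k$,
\begin{equation}\label{holder}
|h_k(t)-h_k(u)|\le C|t-u|^\theta .
\end{equation}
The case $u=0$ gives
\begin{equation}\label{right}
\P(X_n>k)\le C(\al^ks(n))^\theta .
\end{equation}

\emph{Step 2: the points that stay put.}
For $a\ge0$ let
\[
D_{j,k}(a):=\E|M_j^{k,a}-a|,\quad
D_j(a):=\limsup_{k\to\infty}D_{j,k}(a),\quad
D(a):=\liminf_{j\to\infty}D_j(a),
\]
and let $T:=\{a\ge0:D(a)=0\}$. This set involves no choice of a subsequence of
the $k$. Clearly $0\in T$. By \eqref{lip},
\begin{equation}\label{Dlip}
|D_{j,k}(a)-D_{j,k}(b)|\le(\kappa_j+1)|a-b|+\kappa_j-1 ,
\end{equation}
so $D$ is Lipschitz and $T$ is closed. Moreover, $\al M_j^{k,a/\al}$ has the
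same law as $M_{j+1}^{k+1,a}$. Hence $\al D(a/\al)=D(a)$, and $\al T=T$.

\emph{Step 3: subsequential limits.}
Fix $t>0$. By \eqref{lip} with $u=0$, $\E M_j^{k,t}\le\kappa_0(1+t)$. Since
$s(n)\to\infty$, the family $(L_j^{k,t})_{k\ge j}$ is tight for each $j$. Every
sequence of values of $k$ tending to infinity therefore has a subsequence $(k_i)$
along which the law of $L_j^{k_i,t}$ converges in total variation for all $j$.
The limit laws are compatible with the transition probabilities. They are thus
the marginals of a chain $\dots,L_2,L_1,L_0$ which moves from $L_j$ to $L_{j-1}$
by one round of elimination.

Put $V_j:=\al^js(L_j)$ and $\cG_j:=\sigma(L_i:i\ge j)$. By Fatou's lemma
$\E V_j\le\kappa_0(1+t)$. By \eqref{one} with $m=1$, and \eqref{step},
\[
\E\Bigl(\frac{1+V_{j-1}}{\kappa_{j-1}}\Bigm|\cG_j\Bigr)\le\frac{1+V_j}{\kappa_j}.
\]
A reversed supermartingale with bounded means converges a.s.\ and in $L^1$.
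Hence $V_j\to V$ a.s.\ and in $L^1$, where $V$ is measurable with respect to
$\cG_\infty:=\bigcap_j\cG_j$. We claim that
\begin{equation}\label{key}
V\in T\ \text{ a.s.},\qquad\text{and}\qquad
\E|V-a|\le|t-a|\ \text{ for every }a\in T .
\end{equation}

For $k\ge j$, the Markov property gives
\[
D_{j,k}(V_k)=\E\bigl(|V_j-V_k|\bigm|\cG_k\bigr)
\le\E\bigl(|V_j-V|\bigm|\cG_k\bigr)+|V-V_k| .
\]
Let $k\to\infty$ through all integers. By \eqref{Dlip} and reversed martingale
convergence,
\[
D_j(V)\le\E\bigl(|V_j-V|\bigm|\cG_\infty\bigr)+\kappa_j-1\qquad\text{a.s.}
\]
The mean of the right-hand side tends to $0$. So $\E D(V)=0$ by Fatou's lemma,
which is the first claim. For the second, Fatou's lemma and \eqref{lip} give
\[
\E|V_j-a|\le\liminf_{i\to\infty}\E|M_j^{k_i,t}-a|
\le D_j(a)+\kappa_j|t-a|+\kappa_j-1 ,
\]
and we take the lower limit as $j\to\infty$.

\emph{Step 4: uniqueness of the limit.}
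The properties \eqref{key} determine the law of $V$. If $T=\{0\}$, then $V=0$.
Otherwise, since $T$ is closed and $\al T=T$, the numbers
$a:=\max(T\cap[0,t])$ and $b:=\min(T\cap[t,\infty))$ exist and are positive.
Adding the inequalities for $a$ and $b$ gives
\[
\E\bigl(|V-a|+|V-b|\bigr)\le b-a .
\]
This forces $V\in[a,b]$, and so $V\in\{a,b\}$ a.s. The two inequalities now say
that $\E V\le t$ and $\E V\ge t$. Hence $V$ has the unique law on $\{a,b\}$ with
mean $t$.

By the Markov property, $\P(L_0=1)=\E h_k(V_k)$ for every $k$. By
\eqref{holder}, $\E|h_k(V_k)-h_k(V)|\to0$. Therefore
\[
\lim_{i\to\infty}h_{k_i}(t)=\P(L_0=1)=\lim_{k\to\infty}\E h_k(V),
\]
and the last expression does not depend on the subsequence. Thus $h_k(t)$
converges to some $h(t)$. By \eqref{holder}, the convergence is locally uniform,
and $h$ is continuous on $[0,\infty)$ with $h(0)=1$.

\emph{Step 5: conclusion.}
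If $T=\{0\}$, then $h\equiv1$. By \eqref{hX},
$\P(X_n\le\floor{\ell(s(n))}-j)\to1$ for every $j$, which is (A).

Suppose that $T\ne\{0\}$, so that $V>0$ a.s. Since
$\P(L_j^{k,t}=1)=h_{k-j}(\al^{-j}t)$, we have
\begin{equation}\label{hL}
h(\al^{-j}t)=\P(L_j=1)=\P(V_j=0).
\end{equation}
This decreases to $0$ as $j\to\infty$, and by Dini's theorem it does so uniformly
for $1\le t\le1/\al$. Hence $F(x):=h(\al^x)$ has the properties listed in (B).
By \eqref{hX}, $\P(X_n\le k)-F(k-\ell(s(n)))\to0$ uniformly for
$|k-\ell(s(n))|\le R$, for each fixed $R$. Since $F(-\infty)=0$ and
$F(\infty)=1$, it follows that $\dtv(X_n,Z_{s(n)})\to0$.

Finally, (B) makes $X_n-\ell(s(n))$ tight, so it excludes (A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $Q(n,i):=|\P(Y_n\le i)-\P(Y_{n+1}\le i)|$. Then $Q(n,i)=0$ for $i>n$, and
\begin{equation}\label{Q}
\sum_iQ(n,i)\le\al+\de_n,\qquad Q(n,n)=\P(Y_{n+1}=n+1)<1 .
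\end{equation}
Choose $n_0$ and $\beta\in(\al,1)$ such that $\al+\de_{n_0}\le\beta$ and
$Q(n,n)<\beta$ for $n<n_0$. Let $w_n:=z^{(n_0-n)^+}$, where $z\in(0,1)$ is so
small that $Q(n,n)+zn_0\le\beta$ for $n<n_0$. Let $s(n):=\sum_{i<n}w_i$, so that
$n-C\le s(n)\le n-1$. Since $w_n$ increases, \eqref{Q} and the choice of $z$ give
\[
\dw\bigl(s(Y_n),s(Y_{n+1})\bigr)=\sum_{i\le n}Q(n,i)w_i
\le\min(\beta,\al+\de_n)\,w_n .
\]
As $s(n+1)\le n$, \eqref{scale} holds with
$g(y):=\min(\beta,\al+\de_{\ceil y})$. The dichotomy now follows from
Proposition~\ref{P}, because $\ell(s(n))-\ell(n)\to0$ and, in case (B), $F$ is
uniformly continuous.

For the last assertion, put $p_k(n):=\P(X_n\le k)-\P(X_{n+1}\le k)$. Then
$p_0(n)=\mathbf 1[n=1]$, and summation by parts gives
\begin{equation}\label{prec}
p_{k+1}(n)=\sum_{i\le n}\bigl(\P(Y_n\le i)-\P(Y_{n+1}\le i)\bigr)p_k(i).
\end{equation}
By \eqref{hX}, for $0<t<u$,
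\begin{equation}\label{hp}
h(t)-h(u)=\lim_{k\to\infty}\sum_{t\le\al^kn<u}p_k(n).
\end{equation}
Assume (B) and (J1). The coefficients in \eqref{prec} are then $Q(n,i)\ge0$. So
$h$ decreases and $F$ is a distribution function. Also $\sum_nQ(n,i)\le1$, by
telescoping.

Give a path $1=i_0\le i_1\le\dots\le i_k$ the weight
$\prod_{j=1}^kQ(i_j,i_{j-1})$. Then $p_k(n)$ is the total weight of the paths
ending at $n$. Fix $J$, and call a path \emph{good} if $i_j\ge\al^{-j/2}$ for
$J<j\le k$. Sum successively over $i_0,i_1,\dots,i_{k-1}$ and use \eqref{Q}. For
$k>J$, the good paths ending at a given $n$ have total weight at most
\[
(\al+\de_1)^J\prod_{j=J+1}^k\bigl(\al+\de_{\ceil{\al^{-j/2}}}\bigr)\le C_J\al^k .
\]
By $\sum_nQ(n,i)\le1$ and \eqref{right}, all other paths together, whatever their
endpoints, have weight at most
\[
\sum_{j>J}\ \sum_{i<\al^{-j/2}}p_j(i)
=\sum_{j>J}\P\bigl(X_{\ceil{\al^{-j/2}}}>j\bigr)\le C\al^{\theta J/2}.
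\]
So for finitely many disjoint intervals $[t_m,u_m)\subset(0,\infty)$, \eqref{hp}
yields
\[
\sum_m\bigl(h(t_m)-h(u_m)\bigr)\le C_J\sum_m(u_m-t_m)+C\al^{\theta J/2}.
\]
Since $J$ is arbitrary, $h$ is absolutely continuous. Hence so is the
distribution $F$.
\end{proof}

\begin{rem}
Bounding the Wasserstein distance for neighbouring states and then iterating is
the path coupling method of Bubley and Dyer \cite{BD}. Kernels that are
Lipschitz in this distance were used for martingales by Kellerer \cite{Kel}.
Under (J1), the matrix $Q$ already appears in \cite{JLL}, and its transpose is
the kernel of the dual chain of Siegmund \cite{Sie}. For coin tossing, Gr\"ubel
and Hagemann \cite{GH} move the starting time to $-\infty$ and compute the Martin
boundary explicitly. Steps 2--4 above take the place of such a computation.
\end{rem}

\begin{rem}
Periodic limits have been proved for several particular procedures since
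\cite{JLL}. Van de Brug, Kager and Meester \cite{BKM} treat the probability of no
survivor in group Russian roulette, using a coupling and exponential tail bounds.
Alsmeyer, Kabluchko and Marynych \cite{AKM} select the survivors by a random
walk. Their dual chain is a Galton--Watson process, and the Kesten--Stigum
theorem supplies an alternative of the same type as (A) and (B). A different
regime, with unbounded fluctuations governed by a renewal process, is studied by
Alsmeyer and Marynych \cite{AM}.
\end{rem}

\section{Extensions}\label{S2}

Whenever Condition~\ref{C} is assumed, $s(n)=n+O(1)$ is the scale from the proof
of Theorem~\ref{T1}. We first ask which alternative occurs. Let
\[
v_n:=\frac{|\E Y_n-\al n|}{n}+\frac{\Var Y_n}{n^2}.
\]

\begin{thm}\label{Tcrit}
Assume Condition~\ref{C}.
\begin{itemize}
\item[\rm(i)] If $\sum_j\max\{v_n:\al^jn\in I\}<\infty$ for some non-empty
bounded open interval $I\subset(0,\infty)$, then {\rm(B)} holds. (Here
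$\max\emptyset:=0$.)
\item[\rm(ii)] If {\rm(B)} holds, then $\sum_jv_{n_j}<\infty$ for some integers
$n_j$ such that $\al^jn_j$ has a limit in $(0,\infty)$.
\item[\rm(iii)] Suppose that, for all large $n$, $\E Y_n\ge(\al-\de_n)n$ and
$c\Var Y_n\le\Var Y_m\le C\Var Y_n$ whenever $n\le m\le2n$. Then {\rm(B)} holds
if and only if
\begin{equation}\label{series}
\sum_n\frac{\Var Y_n}{n^3}<\infty .
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(i) We may take $I=(t-\rho,t+\rho)$ with $0<\rho<t$. Let $\bar v_j$ be the $j$th
maximum, and let $S_J:=\sum_{j>J}\bar v_j$. Start with
$n=\floor{t\al^{-k}}$ players. Follow $\al^jN_{k-j}$ as $j$ decreases from $k$ to
$J$, and stop this process if it leaves $I$. Its increment from $j$ to $j-1$ has
conditional mean and conditional variance $O(\bar v_j)$. By Doob's decomposition,
its total displacement has $L^1$ norm $O(S_J+S_J^{1/2})$.

Thus we can fix $J$ so that $\al^J<t-\rho$ and so that, for all large $k$, the
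process stays in $I$ with probability at least $1/2$. On that event $N_{k-J}>1$.
Hence $\P(X_n>k-J)\ge1/2$, and (A) fails.

(ii) We take square roots, as in Kakutani's theorem on products \cite{Kak}. Let
$\eta_n:=(1+\sum_{i\le n}\de_i)/(\al n)$. This sequence decreases, and
$\sum\eta_n/n<\infty$. The variable $W:=Y_n/(\al n)$ satisfies $W\le1/\al$, and
$\E W\le1+\eta_n$ by Condition~\ref{C}. Since
\[
2(1-\sqrt W)=(1-W)+(1-\sqrt W)^2\ge(1-W)+\tfrac\al4(1-W)^2,
\]
we get $1-\E\sqrt W\ge cv_n-\eta_n$.

Take the chain $(L_j)$ of Step 3 with $t=1$, and put $U_j:=\al^jL_j$. Then
$\E U_j$ is bounded, and in case (B) $U_j\to V\in(0,\infty)$ a.s. Conditioning on
$L_j$ gives
\[
c\,\E\bigl(\sqrt{U_j}\,v_{L_j}\bigr)
\le\E\sqrt{U_j}-\E\sqrt{U_{j-1}}+\E\bigl(\sqrt{U_j}\,\eta_{L_j}\bigr).
\]
Splitting according to whether $L_j\ge\al^{-j/2}$, we bound the last term by
$C\eta_{\ceil{\al^{-j/2}}}+\al^{j/4}\eta_1$, which is summable. The other terms
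on the right telescope. Hence $\sum_j\sqrt{U_j}\,v_{L_j}<\infty$ a.s., and almost
every realization of $(L_j)$ is a sequence of the required kind.

(iii) The first term of $v_n$ is $O(\eta_n)$, so it contributes a finite amount
to the series in (i) and (ii). By the assumption on the variances, the
contribution of the second term to either series is finite exactly when
\eqref{series} holds.
\end{proof}

We turn to the Wasserstein distance and the mean. Some further assumption is
needed here; see Example~\ref{Erare}.

\begin{thm}\label{Tw}
Assume Condition~\ref{C}, and suppose that
\begin{equation}\label{log}
\E\log(\al n/Y_n)\le C\de_n,\qquad n\ge2 .
\end{equation}
Then {\rm(B)} holds, and
\begin{equation}\label{mean}
\dw(X_n,Z_n)\to0,\qquad \E X_n=\ell(n)+\phi(n)+o(1),
\end{equation}
where $\phi$ is continuous on $(0,\infty)$ and $\phi(\al t)=\phi(t)$. If
\eqref{log} is replaced by
\begin{equation}\label{tail}
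\P\bigl(Y_n<(\al-\de_n)n\bigr)=O(n^{-1-\eps})\quad\text{for some }\eps>0,
\end{equation}
then the same conclusions hold, $F$ is Lipschitz, and $\phi$ is locally
Lipschitz.
\end{thm}

The hypotheses (J1)--(J3) imply Condition~\ref{C} and \eqref{tail}, with
$\de_n=C\log^{-1-\eps}(n+1)$. Theorems \ref{T1} and \ref{Tw} therefore contain
\cite[Theorem 1.3]{JLL}.

\begin{proof}
We first show that \eqref{mean} follows if (B) holds and $X_n-\ell(n)$ is
uniformly integrable. The variable $Z_t-\ell(t)$ is the limit in distribution of
$X_n-\ell(n)$ along $n=\floor{t\al^{-k}}$. So the family $(Z_t-\ell(t))_{t>0}$ is
uniformly integrable too, and $\dtv(X_n,Z_n)\to0$ implies $\dw(X_n,Z_n)\to0$. The
law of $Z_t-\ell(t)$ is weakly continuous in $t$ and unchanged under
$t\mapsto\al t$. Thus $\phi(t):=\E Z_t-\ell(t)$ has the stated properties.

Assume \eqref{log}. By \eqref{right}, the positive parts of $X_n-\ell(n)$ are
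uniformly integrable. Let $r_n:=\sum_{i\ge n}\de_i/i$. For $n\ge2$,
\[
\E r_{Y_n}-r_n\ge\de_n(1-\E Y_n/n)\ge c\de_n,
\]
because $\E Y_n<n$ and $\limsup\E Y_n/n\le\al$. Hence, for large $K$, the
function $f(n):=\ell(n)+Kr_n$ satisfies $\E f(Y_n)\ge f(n)-1$ for $n\ge2$. It
follows that $(k\wedge X_n)+f(N_k)$ is a submartingale, and
\begin{equation}\label{sub}
\E(k\wedge X_n)+\E f(N_k)\ge\ell(n).
\end{equation}
Letting $k\to\infty$ gives $\E X_n\ge\ell(n)-Kr_1$. So $\E|X_n-\ell(n)|$ is
bounded, and (B) holds.

For the negative parts, let $k=\floor{\ell(n)}-j$. We must show that
$\E(k-X_n)^+\to0$ as $j\to\infty$, uniformly in $n$. We may assume $k\ge0$. By
\eqref{sub} and Jensen's inequality,
\[
\E(k-X_n)^+\le\ell\bigl(\al^{-k}\E N_k/n\bigr)+K\,\E r_{N_k}.
\]
Use \eqref{lip} with $u=0$, together with $\al^{k+j}n\ge1$ and
$m-C\le s(m)\le m$. This gives $\al^{-k}\E N_k/n\le2\kappa_j-1+C\al^j$, and the
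bound tends to $1$. Further, for every fixed integer $a\ge1$,
\[
\P(N_k\le a)\min_{m\le a}\P(X_m\le a)\le\P(X_n\le k+a).
\]
The right-hand side tends to $0$ uniformly in $n$, since $\E|X_n-\ell(n)|$ is
bounded. As $r_m\to0$, also $\E r_{N_k}\to0$ uniformly. This proves
\eqref{mean}.

Now assume \eqref{tail}. Increasing $\de_n$, we may suppose that
$\de_n\ge n^{-\eps/2}$. For large $n$,
\[
\E\log\frac{\al n}{Y_n}\le\log\frac{\al}{\al-\de_n}+O(n^{-1-\eps}\log n)=O(\de_n),
\]
so \eqref{log} holds. For the Lipschitz bounds we adapt the estimate of
$d_n:=\dw(X_n,X_{n+1})=\sum_k|p_k(n)|$ in \cite{JLL}. By \eqref{prec},
\begin{equation}\label{drec}
d_n\le\sum_{i\le n}Q(n,i)d_i,\qquad n\ge2 .
\end{equation}
Fix $K$ with $K\log(1/\al)>2/\al$, and let
\[
b(x):=\frac1x\exp\Bigl(-K\int_x^\infty\de_{\floor y}\frac{dy}y\Bigr),
\qquad x\ge1 .
\]
Then $c/x\le b(x)\le1/x$, and $b$ decreases for large $x$. Put
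$y_n:=(\al-\de_n)n$, which increases for large $n$. By \eqref{tail},
$Q(n,i)=O(n^{-1-\eps})$ uniformly for $i<y_n$. Thus, for all large $n$,
\begin{align*}
\sum_iQ(n,i)b(i)&\le(\al+\de_n)b(y_n)+O(n^{-1-\eps}\log n)\\
&\le b(n)\Bigl(\frac{\al+\de_n}{\al-\de_n}\,\al^{K\de_n}+o(\de_n)\Bigr)\le b(n).
\end{align*}
If $n$ is this large and $d_i\le C_0b(i)$ for $i<n$, then \eqref{drec} gives
$(1-Q(n,n))d_n\le C_0(1-Q(n,n))b(n)$. By induction, $d_n=O(1/n)$. Hence
$\dw(X_m,X_n)\le C|\log(m/n)|$. Take $m=\floor{t\al^{-k}}$ and
$n=\floor{u\al^{-k}}$, and let $k\to\infty$. Both $|h(t)-h(u)|$ and
$|\phi(t)-\phi(u)|$ are then seen to be at most $C|\log(t/u)|$.
\end{proof}

Finally, we keep (J1) and drop everything else, including Condition~\ref{C}. No
proportion $\al$ is given, so the centring has to come from the chain itself.

\begin{thm}\label{Tmon}
Suppose that $Y_n$ is stochastically increasing. Then either
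$\max_k\P(X_n=k)\to0$, or there are real numbers $c_n$ and a random variable $Z$
with density at most $1$ such that
\[
\dtv\bigl(X_n,\ceil{Z+c_n}\bigr)\to0 .
\]
If $\liminf\E|X_n-\E X_n|<\infty$, for instance if $\liminf\Var X_n<\infty$, then
the second alternative holds with $Z$ integrable and $c_n=\E X_n$, and
\[
\dw\bigl(X_n,\ceil{Z+\E X_n}\bigr)\to0 .
\]
\end{thm}

Under (J1) the variables $X_n$ increase stochastically, by \eqref{prec}. So their
least medians $m_n$ increase, and $m_1=0$.

\begin{lem}\label{L}
Assume {\rm(J1)}. If $\max_k\P(X_n=k)\not\to0$, then $X_n-m_n$ is tight. If
$\liminf\E|X_n-\E X_n|<\infty$, then $X_n-m_n$ is uniformly integrable.
\end{lem}

\begin{proof}
Suppose first that $X_n$ does not tend to $\infty$ in probability. By
monotonicity, there are $K$ and $p>0$ with $\P(X_n\le K)\ge p$ for all $n$. Then
$\P(X_n>jK)\le(1-p)^j$, and both claims follow.

So let $X_n\to\infty$ in probability. Then $\P(Y_n=i)\to0$ for each $i$, since
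$\P(X_n\le i+1)\ge\P(Y_n=i)\P(X_i\le i)$. Under either hypothesis we can choose
$n_l\to\infty$ and $k_l\to\infty$ with $\P(X_{n_l}=k_l)\ge p>0$. Under the
second, Markov's inequality lets us do this with $\E|X_{n_l}-k_l|$ bounded.
Passing to a subsequence, we may assume that all the limits
\[
\nu_k(i):=\lim_{l\to\infty}\P(N_{k_l+k}=i\mid N_0=n_l),
\qquad k\in\mathbb Z,\ i\ge1,
\]
exist. Because $\P(Y_n=i)\to0$, they satisfy
$\nu_{k+1}(i)=\sum_n\nu_k(n)\P(Y_n=i)$. In particular, all $\nu_k$ have the same
total mass.

Subtract $\inf_k\nu_k(1)$ from every $\nu_k(1)$. The recursion is preserved, and
the remaining mass is at least $\nu_0(1)-\nu_{-1}(1)\ge p$. After normalization
we have the marginals of an elimination chain $(N_k^*)_{k\in\mathbb Z}$. Its
absorption time $\xi:=\inf\{k:N^*_k=1\}$ is a.s.\ a finite integer, and
$\P(\xi=k)\le p^{-1}\lim_l\P(X_{n_l}-k_l=k)$. Under the second hypothesis,
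Fatou's lemma gives $\E|\xi|<\infty$.

For $n\ge2$ and $k,r\in\mathbb Z$, monotonicity and the Markov property give
\begin{align*}
\P(\xi\le k+r)&\ge\P(N_k^*\le n)\,\P(X_n\le r),\\
\P(\xi>k+r)&\ge\P(N_k^*\ge n)\,\P(X_n>r).
\end{align*}
The first inequality with $r=n$ shows that $\P(N_k^*\le n)\to0$ as
$k\to-\infty$. Hence there is a largest $k=k(n)$ with $\P(N_k^*\ge n)\ge1/2$.
Use the first inequality at $k(n)+1$ and the second at $k(n)$. For all integers
$r$ we obtain
\[
\P(X_n+k(n)\le r)\le2\P(\xi\le r+1),\qquad
\P(X_n+k(n)>r)\le2\P(\xi>r).
\]
So $X_n+k(n)$ is tight, and it is uniformly integrable if $\E|\xi|<\infty$. Its
medians $m_n+k(n)$ are bounded, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmon}]
By Lemma~\ref{L} we may assume that $X_n-m_n$ is tight. We first find $c_n$, and
$Z$ with a continuous distribution function $F$, such that
$\dtv(X_n,\ceil{Z+c_n})\to0$.

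If $m_n$ is bounded, then $X_n$ converges in distribution to some $X_\infty$.
Take $c_n=0$ and $Z=X_\infty-U$, with $U$ independent and uniform on $(0,1)$.

Suppose that $m_n\to\infty$. Choose an integer $R\ge1$ with
$\P(X_n\ge m_n+R)\le1/4$ for all $n$. The integer-valued process
$(k\wedge X_n)+m_{N_k}-m_n$ starts at $0$, has increments at most $1$, and ends
at $X_n-m_n$. If it hits $R$, then by the strong Markov property it ends at $R$
or above with probability at least $1/2$. So it hits $R$ with probability at most
$1/2$, whatever $n$ is. Restarting at the hitting times of $R,2R,\dots$, we get
\[
\P(X_n\ge m_n+jR)\le2^{-j}.
\]

Now choose any $\al\in(2^{-1/R},1)$, and define the increasing scale
\[
s(n):=\E\al^{-X_n}-1 .
\]
Then $s(1)=0<s(2)$ and $\frac12\al^{-m_n}\le s(n)+1\le C\al^{-m_n}$. Thus
$s(n)\to\infty$ and $\ell(s(n))=m_n+O(1)$. Conditioning on the first round gives
$\E s(Y_n)=\al s(n)+\al-1$ for $n\ge2$, while $\E s(Y_1)=0$. By (J1), for all
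$n\ge1$,
\[
\dw\bigl(s(Y_n),s(Y_{n+1})\bigr)=\E s(Y_{n+1})-\E s(Y_n)
\le\al\bigl(s(n+1)-s(n)\bigr).
\]
So Proposition~\ref{P} applies with $g\equiv\al$, and tightness excludes (A). The
functions $h_k$ decrease, so $F$ is a distribution function. We take $Z\sim F$
and $c_n=\ell(s(n))$ for $n\ge2$.

Next we change variables to make the density bounded. Let
$H(x):=\sum_{k\in\mathbb Z}(F(x+k)-F(k))$. This function is continuous and
increasing, and $H(x+1)=H(x)+1$. On $[0,1]$ it is the distribution function of
the fractional part of $Z$. Hence $Z':=H(Z)$ has a uniform fractional part, and
therefore a density at most $1$. For each $x$, the events $\{Z\le x\}$ and
$\{Z'\le H(x)\}$ agree a.s. Consequently $\ceil{Z+c_n}=\ceil{Z'+c_n'}$ a.s.,
where $c_n':=-H(-c_n)=m_n+O(1)$. This proves the first assertion.

Under the additional hypothesis, $X_n-m_n$ is uniformly integrable. Then
$\E|Z'|<\infty$ by Fatou's lemma, and $\dw(X_n,\ceil{Z'+c_n'})\to0$. Since the
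fractional part of $Z'$ is uniform, $\E\ceil{Z'+x}=\E Z'+x+\frac12$ for all $x$.
It follows that $\dw(\ceil{Z'+x},\ceil{Z'+y})=|x-y|$ and that
$\E X_n=\E Z'+c_n'+\frac12+o(1)$. The last assertion thus holds with
$Z'-\E Z'-\frac12$ as $Z$.
\end{proof}

\begin{cor}\label{Cor}
Assume Condition~\ref{C} and {\rm(J1)}; for example, assume {\rm(J1)} and
{\rm(J2)}. Then either $\E X_n-\ell(n)\to-\infty$, or {\rm(B)} and \eqref{mean}
hold, with $Z_n=\ceil{Z+\ell(n)}$ and $Z$ absolutely continuous.
\end{cor}

\begin{proof}
If $\E X_n-\ell(n)\not\to-\infty$, then \eqref{right} gives
$\liminf\E|X_n-\ell(n)|<\infty$. So (B) holds and $m_n-\ell(n)$ is bounded. By
Lemma~\ref{L}, $X_n-\ell(n)$ is uniformly integrable. Now use the first paragraph
of the proof of Theorem~\ref{Tw}.
\end{proof}

\begin{rem}
By Siegmund duality, Theorem~\ref{Tmon} concerns passage times of an increasing,
stochastically monotone chain. In this form it is close in spirit to the work of
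Aldous \cite{Ald} and Cohn \cite{Cohn} on the tail behaviour and almost sure
convergence of stochastically monotone processes. Their results are not used
here. Examples with centrings other than $\ell(n)$ are found in \cite{AKM}.
\end{rem}

\section{Examples}\label{S3}

\begin{example}[a biased coin]
Let $W_n\sim\Bi(n,p)$, with $0<p<1$. Let $Y_n=W_n$ if $W_n>0$, and use any rule
if $W_n=0$. Then $\dw(Y_n,Y_{n+1})\le p+(2n+1)(1-p)^n$. So Condition~\ref{C}
holds with $\al=p$ and $\de_n=Cn^{-1/4}$, and \eqref{tail} follows from
Hoeffding's inequality. Thus Theorem~\ref{Tw} applies for every $p$.

With the usual rule of repeating the round, (J1) fails for $p<1/2$. An extension
of the general theorem to this case was anticipated in \cite[Example 3.4]{JLL}.
The limit for that rule had already been found analytically by Janson and
Szpankowski \cite{JS}. Without (J1) we do not claim that $F$ is monotone.
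\end{example}

\begin{example}[a fluctuating coin]
Let $\sigma_n:=c\log^{-\gamma}(n+2)$, with $\gamma>0$ and
$0<c<\min(\al,1-\al)$. In a round with $n$ players, one fair toss decides whether
the probability of heads is $\al+\sigma_n$ or $\al-\sigma_n$. Then all players
toss, $W_n$ counts the heads, and $Y_n:=\max(W_n,1)$. Using the same fair toss for
$n$ and $n+1$, we get
\[
\dw(Y_n,Y_{n+1})\le\al+n(\sigma_n-\sigma_{n+1})=\al+O(\log^{-1-\gamma}n).
\]
Also $\E Y_n\ge\al n$ and $\Var Y_n\sim n^2\sigma_n^2$. By
Theorem~\ref{Tcrit}(iii), (B) holds if and only if $\gamma>1/2$.

Since $Y_n/n$ is bounded away from $0$ except with exponentially small
probability, a Taylor expansion gives $\E\log(\al n/Y_n)\le C\sigma_n^2$. So
\eqref{mean} also holds for all $\gamma>1/2$. In contrast, (J3) requires
$\gamma>1$.
\end{example}

\begin{example}[a rare early end]\label{Erare}
Let $\gamma>0$. With probability $\pi_n:=\log^{-\gamma}(n+2)$ let $Y_n=1$, and
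otherwise let $Y_n=\max(W_n,1)$ with $W_n\sim\Bi(n,\al)$. Then (J1) holds and
$\dw(Y_n,Y_{n+1})\le\al+n(\pi_n-\pi_{n+1})$, so Condition~\ref{C} holds. On the
other hand, (J3) fails for every $\gamma$. Since $v_n$ is of exact order $\pi_n$,
Theorem~\ref{Tcrit} shows that (B) holds if and only if $\gamma>1$.

We have $\E\log(\al n/Y_n)=O(\pi_n\log n)$, so \eqref{mean} holds for $\gamma>2$.
It fails for $1<\gamma\le2$. Indeed, take $t=1$ in \eqref{hL} and recall that
$\al^jL_j\to V\in(0,\infty)$. For large $j$,
\[
\P(Z_1=-j)=\P(L_j=1<L_{j+1})
\ge\E\bigl(\pi_{L_{j+1}}\mathbf 1[L_{j+1}>1]\bigr)\ge cj^{-\gamma}.
\]
Hence $\E|Z|=\infty$. In this range the periodic limit law holds although
$\E X_n-\ell(n)\to-\infty$, by Corollary~\ref{Cor}.
\end{example}

\begin{example}[no concentration]
For $j\ge1$ and $2^j\le n<2^{j+1}$, let $Y_n=2^j$ with probability $2^{-j}n-1$,
and $Y_n=2^{j-1}$ otherwise. Then (J1) holds and $\E Y_n=n/2$ for $n\ge2$, but
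$Y_n/n$ does not converge in probability. Here $X_n$ is $j+1$ with probability
$2^{-j}n-1$ and $j$ otherwise. So (B) holds, with $F(x)=2-2^{-x}$ on $[-1,0]$.
This is the same limit as for the almost deterministic procedure in
\cite[Example 3.1]{JLL}.

The series \eqref{series} diverges, so the assumption on the variances in
Theorem~\ref{Tcrit}(iii) cannot be omitted. The set $T$ consists of $0$ and the
integer powers of $2$, so the two-point laws of Step 4 do occur.
\end{example}

\begin{example}[summability is needed]
Let $\de_n$ decrease to $0$, with $\al+\de_1<1$ and $\sum\de_n/n=\infty$. Put
$a_n:=1+\sum_{i<n}(\al+\de_i)$ and $Y_n:=\floor{a_n+U}$, with $U$ uniform on
$(0,1)$. Then (J1) holds and $\dw(Y_n,Y_{n+1})=\al+\de_n$. Since
$a_n\ge(\al+\de_n)n$ and $a_n\sim\al n$, there is $n_0$ such that for $n\ge n_0$
\[
\frac\al2\le\frac{Y_n}n\le\frac{1+\al}2,\qquad
\ell(n)-\ell(Y_n)\le1-c\de_n+C/n .
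\]
Summing along the trajectory gives
$X_n-\ell(n)\ge c\sum_{k:N_k\ge n_0}\de_{N_k}-C$. The sum tends to infinity with
$n$, because successive states have bounded ratios. So neither (A) nor (B) holds.
\end{example}

\begin{example}[{(J2)} and {(J3)} are not enough]
For $n\ge4$, obtain $Y_n$ by rounding $n/2$ at random to a nearest integer below
or above with the same parity as $n$, so that $\E Y_n=n/2$. Let $Y_3=1$, and let
$Y_2$ be uniform on $\{1,2\}$. Then (J2) and (J3) hold with $\al=1/2$.

The chain falls below $4$ after $\log_2n+O(1)$ rounds, with a deterministic error
bound. For odd $n$, $X_n-\log_2n$ is therefore bounded. For even $n$, the chain
then waits a geometric time at $2$. Hence (A) fails. So does (B), which would
imply $\dtv(X_n,X_{n+1})\to0$. Thus (J1), unlike (J3), cannot simply be deleted
if the dichotomy is to hold.
\end{example}

\begin{thebibliography}{99}

\bibitem{Ald} D. J. Aldous, Tail behavior of birth-and-death and stochastically
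monotone processes. \emph{Z. Wahrsch. Verw. Gebiete} 62 (1983), 375--394.

\bibitem{AKM} G. Alsmeyer, Z. Kabluchko and A. Marynych, Leader election using
random walks. arXiv:1607.08731.

\bibitem{AM} G. Alsmeyer and A. Marynych, Renewal approximation for the
absorption time of a decreasing Markov chain. arXiv:1509.01704.

\bibitem{BKM} T. van de Brug, W. Kager and R. Meester, The asymptotics of group
Russian roulette. arXiv:1507.03805.

\bibitem{BD} R. Bubley and M. Dyer, Path coupling: a technique for proving rapid
mixing in Markov chains. \emph{Proc. 38th FOCS} (1997), 223--231.

\bibitem{Cohn} H. Cohn, Almost sure convergence for stochastically monotone
temporally homogeneous Markov processes and applications. Preprint 1985 No.~1,
Institute of Mathematical Statistics, University of Copenhagen.

\bibitem{GH} R. Gr\"ubel and K. Hagemann, Leader election: a Markov chain
approach. arXiv:1604.03047.

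\bibitem{JLL} S. Janson, C. Lavault and G. Louchard, Convergence of some leader
election algorithms. \emph{Discrete Math. Theor. Comput. Sci.} 10(3) (2008),
171--196. Numbering refers to arXiv:0802.1389, version of February 2008.

\bibitem{JS} S. Janson and W. Szpankowski, Analysis of an asymmetric leader
election algorithm. \emph{Electron. J. Combin.} 4(1) (1997), R17.

\bibitem{Kak} S. Kakutani, On equivalence of infinite product measures.
\emph{Ann. of Math.} 49 (1948), 214--224.

\bibitem{Kel} H. G. Kellerer, Markov-Komposition und eine Anwendung auf
Martingale. \emph{Math. Ann.} 198 (1972), 99--122.

\bibitem{Sie} D. Siegmund, The equivalence of absorbing and reflecting barrier
problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4
(1976), 914--924.

\end{thebibliography}
\end{document}
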